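# The sceptical $p$-value with a data-dependent replication sample size: sharp Type-I error bounds and exact control

Claude

*Autonomous unpublished manuscript*

**Abstract**: The controlled sceptical $p$-value has overall Type-I error rate exactly $\alpha^2$ if the variance ratio $c$ of the two studies is fixed in advance. In practice $c$ is chosen after the original result is known. We extend the theory to arbitrary data-dependent choices of $c$ in a range $[a,b]$ and derive the exact worst-case error rate. If $a\le 3/2$ or $b\le 15$, it is at most
$$\alpha^2\left\{1+\frac{1}{\sqrt{2\pi e}}\log\frac{1+a^{-1/2}}{1+b^{-1/2}}\right\}$$
at every level, and the factor in braces cannot be reduced. If $c$ is unrestricted, the worst-case factor grows like $\log\log(1/\alpha)/\sqrt{2\pi e}$. We then construct a recalibrated sceptical $p$-value with exact error control under every design. For fixed sample sizes it is proved to be more powerful than the two-trials rule at all levels and all positive effect sizes.

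**Key words**: Adaptive design; Project power; Replicability; Sceptical $p$-value; Two-trials rule; Type-I error control

## 1. Introduction

A replication study is nearly always planned by someone who has seen the original result. Its sample size is therefore a function of data that also enter the final analysis. This is harmless for the two-trials rule, which asks both one-sided $p$-values to be at most $\alpha$. Its overall Type-I error (T1E) rate, the probability of success when both effects are null, is $\alpha^2$ however the sample size is chosen.

The sceptical $p$-value (Held, 2020a) also uses the variance ratio $c$, usually the replication sample size divided by the original one. Micheloud, Balabdaoui and Held (2023), henceforth MBH, derived the null distribution of its test statistic for each $c$. Their main result is that the resulting *controlled* sceptical $p$-value $p_S^*(c)$ satisfies
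$$\Pr\{p_S^*(c)\le\alpha\}=\alpha^2\qquad\text{for every fixed }c. \tag{1}$$
They also found numerically that it has larger project power than the two-trials rule.

Equation (1) does not cover a ratio chosen from the original result, as in the sample size calculations of MBH themselves. For the nominal and golden versions (Held et al., 2022) this issue is easily settled, because their success regions shrink as $c$ grows. The controlled success regions all have the same null probability and are not nested. Later proposals do not use the actual ratio: Held (2024) treats $c$ as a tuning parameter, and Held et al. (2024) add the two $p$-values. We know of no earlier result on the overall T1E rate of $p_S^*$ under arbitrary data-dependent designs.

In this paper we remove the assumption that $c$ is fixed. We obtain the exact worst-case T1E rate, a sharp closed-form bound, and a recalibration that is exact under every design. Each reduces to (1) when only one value of $c$ is allowed. We also prove the power advantage over the two-trials rule.

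Several ideas are borrowed. Maximising the conditional error over a later sample size is due to Proschan and Hunsberger (1995), who treated the pooled $z$-test; see also Graf and Bauer (2011). Our exact formula is an upcrossing bound in the spirit of Davies (1977), which we show to be attained. The polar decomposition of the null distribution is that of MBH.

Section 2 gives the results on the overall T1E rate. Section 3 treats the partial T1E rate, project power and sample size planning. An application follows in Section 4 and a discussion in Section 5. Proofs are in the Supporting Material (SM).

## 2. A framework for data-dependent sample sizes

Let $z_o$ and $z_r$ be the normal test statistics of the original and replication study, with known standard errors $\sigma_o$ and $\sigma_r$, and let $c=\sigma_o^2/\sigma_r^2$. Throughout, $0<\alpha<1/2$ and $z_\alpha=\Phi^{-1}(1-\alpha)$. The statistic $z_S^2$ is the root in $(0,\min\{z_o^2,z_r^2\}]$ of
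$$(z_o^2-z_S^2)(z_r^2-z_S^2)=c\,z_S^4. \tag{2}$$
It is convenient to put
$$\kappa=\kappa_c=\frac{\sqrt c}{1+\sqrt c},\qquad T_\kappa=(1+\sqrt c)\,z_S^2 .$$
This extends continuously to $T_0=\min\{z_o^2,z_r^2\}$ at $c=0$ and $T_1=|z_oz_r|$ at $c=\infty$.

Let $S(\lambda,\kappa)=\Pr(T_\kappa\ge\lambda)$ for independent standard normal $z_o,z_r$. If both statistics are positive, then
$$p_S^*(c)=\tfrac12\sqrt{S(T_\kappa,\kappa)},$$
and otherwise $p_S^*(c)\ge1/2$. Success at level $\alpha$ thus means $z_o,z_r>0$ and $T_\kappa\ge\lambda_\kappa$, where $\lambda_\kappa=\lambda_\kappa(\alpha)$ solves $S(\lambda_\kappa,\kappa)=4\alpha^2$. The case $c=0$ is the two-trials rule, and $c=1$ is the harmonic mean $\chi^2$-test (Held, 2020b).

### 2.1. Designs and Type-I error rates

Fix $0\le a\le b\le\infty$. A *design* is a random variance ratio $C\in[a,b]$ chosen before the replication data are collected. It may depend on $z_o$ and on other information in any way, and the rule need not be known to the analyst. If $\theta_r=0$, where $\theta_r$ is the true replication effect, then $z_r$ is standard normal given $(z_o,C)$. So under the intersection null, where both effects are zero, $z_o$ and $z_r$ remain independent standard normal. Probabilities refer to this null unless stated otherwise.

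The quantity of interest is $\Pr\{p_S^*(C)\le\alpha\}$. We study it through
$$\underline p=\min_{a\le c\le b}p_S^*(c),\qquad W(\alpha)=\Pr(\underline p\le\alpha).$$

### 2.2. The null distribution for a range of variance ratios

MBH described the shape of $c\mapsto p_S^*(c)$ by inspection of its derivative, and proved monotonicity when $z_o=z_r$. We need the general statement (SM B).

**Proposition 1.** *For fixed $z_o,z_r>0$, the function $c\mapsto p_S^*(c)$ first decreases and then increases on $[0,\infty]$. Either phase may be absent.*

For $\lambda>0$ and $0<\kappa\le1$ put
$$s=\frac{1-\kappa}{\kappa}=c^{-1/2},\qquad w_1=\frac1{2\kappa},\qquad w_2=2(1-\kappa).$$
Let $X$ have density proportional to
$$x^{-1/2}e^{-x}\{(1+w_1x/\lambda)(1+w_2x/\lambda)\}^{-1/2},\qquad x>0. \tag{3}$$
With $m=\mathsf E X$, $V=X/\lambda$ and $\bar V=m/\lambda$, define
$$v(\lambda,\kappa)=\frac{\mathsf E(X-m)_+}{(1+s\bar V)\,\mathsf E\{(1+sV)/(1+V)\}},\qquad I(\alpha)=\int_{\kappa_a}^{\kappa_b}v(\lambda_\kappa,\kappa)\,\frac{d\kappa}{\kappa}. \tag{4}$$

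**Theorem 1.** *We have $W(\alpha)=\alpha^2\{1+I(\alpha)\}$, and every design satisfies*
$$\alpha^2\{1-I(\alpha)\}\le\Pr\{p_S^*(C)\le\alpha\}\le\alpha^2\{1+I(\alpha)\}. \tag{5}$$
*If $0<a\le b<\infty$, the upper bound is attained by a design that depends only on $z_o$. For any $a<b$, it is the supremum over such designs with values in $[a,b]\cap(0,\infty)$.*

The proof is in SM C. For $a=b$ we recover (1). For $a<b$ we have $I(\alpha)>0$, so at every level some design violates overall T1E control.

### 2.3. A sharp bound in closed form

For $a>0$ let
$$v_0=\frac1{\sqrt{2\pi e}}\approx0.242,\qquad I^*=v_0\log\frac{\kappa_b}{\kappa_a}=v_0\log\frac{1+a^{-1/2}}{1+b^{-1/2}}.$$

**Theorem 2.** *Let $0<a\le b\le\infty$.*

*(a) If $a\le3/2$ or $b\le15$, then $I(\alpha)\le I^*$ for all $\alpha$. Hence every design satisfies*
$$\left|\frac{\Pr\{p_S^*(C)\le\alpha\}}{\alpha^2}-1\right|\le I^*\qquad\text{for all }0<\alpha<1/2. \tag{6}$$

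*(b) Without this condition on $a$ and $b$,*
$$I^*-\frac{3v_0}{2z_\alpha^2}\,(a^{-1/2}-b^{-1/2})\le I(\alpha)\le\Big(1+\frac1{2z_\alpha^2}\Big)I^*.$$
*So $I(\alpha)\to I^*$ as $\alpha\to0$, and the constant in (6) is the best possible.*

*(c) Some condition is needed in (a): if $81\le a<b$, then $I(\alpha)>I^*$ for all sufficiently small $\alpha$.*

The proof is in SM D and E. The factor $1+I^*$ equals the Shtarkov (1987) integral of the normal densities with mean zero and variance in $[\kappa_a,\kappa_b]$, although the proof does not use this.

The bound is already close at the usual level. Suppose $\alpha=0.025$ and the replication is at least as large as the original study, so $[a,b]=[1,\infty]$. The worst-case T1E rate then lies between $1.14\,\alpha^2$ and $1.168\,\alpha^2$ (SM E).

### 2.4. Limiting cases

The constant $I^*$ stays bounded as $b\to\infty$ but not as $a\to0$. It is therefore a minimum replication size that keeps the inflation bounded.

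**Theorem 3.** *Let $[a,b]=[0,\infty]$ and $\Lambda=z_\alpha^2/v_0$. Then*
$$v_0\Big\{\log\frac{2z_\alpha^2}{3}-1\Big\}\le I(\alpha)\le v_0\Big\{\log2+\frac{\Lambda}{\Lambda-1}\log\frac{1+\Lambda}2\Big\},$$
*with the right side defined by continuity at $\Lambda=1$. In particular $I(\alpha)=v_0\log\log(1/\alpha)+O(1)$ as $\alpha\to0$.*

So no constant correction works for all levels and all designs. The growth is slow, however: at $\alpha=0.025$ no design has an overall T1E rate above $1.72\,\alpha^2$.

### 2.5. Exact control under every design

The function $W$ increases continuously and strictly from $0$ to $1/4$ (SM C). Define $\alpha'$ by $W(\alpha')=\alpha^2$, and put
$$p_S^\dagger=\sqrt{W(\underline p)}\quad\text{if }z_o,z_r>0,\qquad p_S^\dagger=1\quad\text{otherwise}.$$
The range $[a,b]$ must be specified without reference to the data.

**Corollary 1.**

*(a) Under every design, $\Pr(p_S^\dagger\le\alpha)=\alpha^2$ for all $0<\alpha<1/2$. If $a=b$, then $p_S^\dagger$ gives the same decisions as $p_S^*(a)$.*

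*(b) For $0<t<1/2$, the rule $p_S^*(C)\le t$ has overall T1E rate at most $\alpha^2$ under all designs if and only if $t\le\alpha'$. Every success of such a rule is a success for $p_S^\dagger$ at level $\alpha$.*

*(c) Under the conditions of Theorem 2(a), $\alpha'\ge\alpha/\sqrt{1+I^*}$.*

Exact control alone could be had by ignoring $C$ and fixing an arbitrary ratio. The additional property of $p_S^\dagger$ is (b): it keeps every success that any valid threshold for $p_S^*(C)$ would give.

## 3. Replication success rates and regions

### 3.1. Partial Type-I error control

The statistic $z_S^2$ decreases in $c$, and so does its critical value $y_c(\alpha)=(1-\kappa_c)\lambda_{\kappa_c}(\alpha)$. The bound of MBH on the partial T1E rate is $\gamma_c(\alpha)=1-\Phi(\sqrt{y_c(\alpha)})$.

Success with $p_S^\dagger$ requires $z_o,z_r\ge\sqrt{y_b(\alpha')}$. The statistic of a study with a null effect is standard normal under every design. Hence the partial T1E rate of $p_S^\dagger$, the probability of success when at least one effect is null, is at most $\gamma_b(\alpha')\le\gamma_b(\alpha)$.

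### 3.2. Project power

Birnbaum (1954) showed that rules based on the larger $p$-value are inadmissible in exponential families. That argument does not say which tests dominate them. For the sceptical $p$-value, MBH and Held (2024) give numerical comparisons at selected effect sizes. The following general result is proved in SM F.

**Theorem 4.** *Let $0\le c\le a\le b\le\infty$ with $c<b$. Let $z_o\sim\mathrm N(\mu_o,1)$ and $z_r\sim\mathrm N(\mu_r,1)$ be independent, with $\mu_o+\mu_r\ge0$ and $(\mu_o,\mu_r)\ne(0,0)$. Then for all $0<\alpha<1/2$,*
$$\Pr(p_S^\dagger\le\alpha)>\Pr\{p_S^*(c)\le\alpha\}.$$

Taking $c=0$ shows that $p_S^\dagger$ is more powerful than the two-trials rule. Taking $a=b$ shows that, for given $(\mu_o,\mu_r)$, the power of $p_S^*(c)$ increases strictly with $c$. The theorem includes the cases $\mu_o=0$ and $\mu_r=0$, so the gain comes with a larger partial T1E rate.

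### 3.3. Design of replication studies

For $0<c<\infty$, success with $p_S^*(c)$ means $z_r\ge t_c(z_o)$, where
$$t_c(z_o)=\sqrt{y_c+\frac{c\,y_c^2}{z_o^2-y_c}}\quad\text{if }z_o>\sqrt{y_c},\qquad t_c(z_o)=\infty\quad\text{otherwise}. \tag{7}$$
MBH choose $C$ to reach conditional power $1-\beta$, that is,
$$\sqrt C\,z_o=t_C(z_o)+z_\beta. \tag{8}$$
This rule imposes no range on $C$. Nevertheless it escapes the inflation of Theorem 3 (SM G).

**Proposition 2.** *Fix $0<\beta<1$. Suppose that $C$ satisfies (8) whenever a replication is run, and that otherwise no success is declared. Then the overall T1E rate of $p_S^*(C)$ is at most $\{1+o(1)\}\alpha^2$ as $\alpha\to0$.*

## 4. Application

Table 1 lists thresholds for $p_S^*(C)$ that keep the overall T1E rate at or below $0.025^2$ under every design in the given range.

| Range $[a,b]$ | Factor $1+I^*$ | Threshold $0.025/\sqrt{1+I^*}$ |
|---|---|---|
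| $[1,4]$ | 1.070 | 0.0241 |
| $[1,\infty]$ | 1.168 | 0.0231 |
| $[1/4,\infty]$ | 1.266 | 0.0222 |
| $[1/10,10]$ | 1.279 | 0.0221 |

*Table 1: Sharp inflation factors (rounded up) and valid thresholds (rounded down).*

MBH (Table 2) analyse the 18 study pairs of the Experimental Economics Replication Project (Camerer et al., 2016), where $c$ ranges from 0.2 to 3.7. For illustration take $[a,b]=[1/10,10]$. Ten of their eleven successes have $p_S^*\le0.015$ and remain successes, whatever rule produced the sample sizes.

The eleventh, the study by Ambrus and Greiner with $p_S^*=0.024$, misses the threshold 0.0221. This threshold guards against all designs, and may be stricter than the project's actual rule requires.

## 5. Discussion

The exact error control of the sceptical $p$-value has been extended from a fixed variance ratio to an arbitrary data-dependent one. The largest possible inflation is known exactly. It is moderate when there is a minimum replication size, and $p_S^\dagger$ removes it.

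Some limitations remain. The bound (6) is proved for $a\le3/2$ or $b\le15$ and fails for $81\le a<b$. For the other ranges we have Theorem 1 and Theorem 2(b). Theorem 4 concerns fixed sample sizes, and Proposition 2 is asymptotic. As in MBH, standard errors are known and sample sizes are treated as continuous. Stopping the replication on the basis of its own data is not covered.

# Supporting material

## A. Polar coordinates

Put $A=(z_o^2+z_r^2)/2$, $Q=z_o^2z_r^2$ and $\cos\vartheta=\sqrt Q/A$. Under the null, $A$ is standard exponential and $\vartheta$ is uniform on $(0,\pi/2)$. They are independent of each other and of the signs of $z_o,z_r$.

By (2), $T_\kappa=z_S^2+\{(z_o^2-z_S^2)(z_r^2-z_S^2)\}^{1/2}\le A$. Substituting $z_S^2=(1-\kappa)T_\kappa$ in (2) gives
$$Q=T_\kappa^2+2(1-\kappa)T_\kappa(A-T_\kappa).$$
Hence $T_\kappa=A/(1+\eta)$, where $\eta=\eta(\kappa,\vartheta)\ge0$ solves
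$$\cos^2\vartheta=\frac{1+2(1-\kappa)\eta}{(1+\eta)^2}. \tag{9}$$
For each $\kappa\in[0,1]$ the right side decreases strictly from 1 to 0 in $\eta$. So $\eta$ is unique and continuous in $\kappa$, and
$$S(\lambda,\kappa)=\frac2\pi\int_0^{\pi/2}e^{-\lambda(1+\eta)}\,d\vartheta .$$
It follows that $S$ is continuous, and that $\lambda_\kappa$ is continuous on $[0,1]$.

Now let $\kappa>0$ and put
$$L(\eta)=\kappa(1+s\eta),\qquad \omega(\eta)=\{\eta(2\kappa+\eta)(1+w_2\eta)\}^{-1/2}.$$
The right side of (9) has derivative $-2L(\eta)/(1+\eta)^3$ in $\eta$ and $-2\eta/(1+\eta)^2$ in $\kappa$. Also $\sin^2\vartheta=\eta(2\kappa+\eta)/(1+\eta)^2$. Therefore
$$\partial_\kappa\eta=-\frac{\eta(1+\eta)}{L(\eta)},\qquad d\vartheta=\frac{L(\eta)}{1+\eta}\,\omega(\eta)\,d\eta. \tag{10}$$

By (3), $V$ has density proportional to $e^{-\lambda\eta}\omega(\eta)$. With $Z=\frac2\pi\int_0^\infty e^{-\lambda(1+\eta)}\omega(\eta)\,d\eta$ we thus have, for $f\ge0$,
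$$\frac2\pi\int_0^{\pi/2}e^{-\lambda(1+\eta)}f(\eta)\,d\vartheta=Z\,\mathsf E\,\frac{f(V)L(V)}{1+V}. \tag{11}$$
Since $|\partial_\kappa\eta|\le\eta(1+\eta)/\kappa$, we may differentiate $S$ under the integral sign. This gives
$$S=Z\kappa\,\mathsf E\frac{1+sV}{1+V},\qquad\partial_\lambda S=-ZL(\bar V),\qquad\partial_\kappa S=\lambda Z\bar V. \tag{12}$$
By the implicit function theorem,
$$\frac{d\lambda_\kappa}{d\kappa}=\frac{\lambda_\kappa\bar V}{L(\bar V)}=\frac{m}{\kappa(1+s\bar V)}>0. \tag{13}$$
In particular $\lambda_\kappa\ge\lambda_0=z_\alpha^2$.

We will use the following monotonicity twice.

**(M)** *If $\kappa$ increases and $\lambda$ does not decrease, then $m$ increases strictly.*

Indeed, $w_1/\lambda$ decreases strictly and $w_2/\lambda$ does not increase. The ratio of the new density (3) to the old one is then strictly increasing in $x$, so the mean increases.

## B. The shape of the sceptical $p$-value

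Fix $z_o,z_r>0$ and let $q(\kappa)=S(T_\kappa,\kappa)=4p_S^*(c)^2$. By (10), $dT_\kappa/d\kappa=T_\kappa\eta/L(\eta)\ge0$. Using (12) at $\lambda=T_\kappa$,
$$q'(\kappa)=ZT_\kappa\Big\{\bar V-\frac{\eta L(\bar V)}{L(\eta)}\Big\}=\frac{Z\kappa\,T_\kappa(\bar V-\eta)}{L(\eta)}=\frac{Z\kappa}{L(\eta)}\,(m+T_\kappa-A).$$
By (M), $m+T_\kappa$ increases strictly with $\kappa$, while $A$ is fixed. So $q'$ changes sign at most once, from negative to positive. This proves Proposition 1. ∎

## C. The null distribution of $\underline p$

Let $G(\kappa,\vartheta)=\exp[-\lambda_\kappa\{1+\eta(\kappa,\vartheta)\}]$. For positive $z_o,z_r$, success at ratio $c$ means $e^{-A}\le G(\kappa_c,\vartheta)$, and $e^{-A}$ is uniform on $(0,1)$. Hence
$$W(\alpha)=\frac1{2\pi}\int_0^{\pi/2}\max_{\kappa_a\le\kappa\le\kappa_b}G\;d\vartheta,\qquad\frac1{2\pi}\int_0^{\pi/2}G(\kappa_a,\vartheta)\,d\vartheta=\alpha^2 .$$

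Fix $\vartheta$. For each $A>0$, the set $\{\kappa:G\ge e^{-A}\}$ equals $\{\kappa:q(\kappa)\le4\alpha^2\}$, which is an interval by Proposition 1. So $G$ is non-decreasing in $\kappa$ up to its maximum and non-increasing afterwards. It is continuous on $[0,1]$ and continuously differentiable on $(0,1]$. Consequently, over $[\kappa_a,\kappa_b]$,
$$\max G=G(\kappa_a,\vartheta)+\int_{\kappa_a}^{\kappa_b}(\partial_\kappa G)_+\,d\kappa,\qquad\min G\ge G(\kappa_a,\vartheta)-\int_{\kappa_a}^{\kappa_b}(\partial_\kappa G)_-\,d\kappa. \tag{14}$$

By (10) and (13), with $\lambda=\lambda_\kappa$,
$$\partial_\kappa G=G\lambda(1+\eta)\Big\{\frac\eta{L(\eta)}-\frac{\bar V}{L(\bar V)}\Big\}=G\,\frac{\kappa\lambda(1+\eta)(\eta-\bar V)}{L(\eta)L(\bar V)}.$$
Now apply (11), the identity $\mathsf E(X-m)_+=\mathsf E(X-m)_-$, and (12) with $S=4\alpha^2$:
$$\frac2\pi\int_0^{\pi/2}(\partial_\kappa G)_\pm\,d\vartheta=\frac{Z\,\mathsf E(X-m)_+}{1+s\bar V}=4\alpha^2\,\frac{v(\lambda_\kappa,\kappa)}\kappa .$$

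Integrating (14) over $\vartheta$ shows that success at some $c\in[a,b]$ has probability $\alpha^2(1+I)$. It also shows that success at all $c\in[a,b]$ has probability at least $\alpha^2(1-I)$. Success at $C$ lies between these two events, which proves (5).

For attainment, let $0<a\le b<\infty$. The threshold (7) is a continuous function of $(c,z_o)$ with values in $(0,\infty]$. Its smallest minimiser $C(z_o)$ over $c\in[a,b]$ is therefore lower semicontinuous, and hence measurable. For this design, success occurs exactly when $\underline p\le\alpha$. If $a=0$ or $b=\infty$, apply this to compact subintervals and use monotone convergence in (4). This proves Theorem 1. ∎

For fixed $\vartheta$ and positive $z_o,z_r$, the value $\underline p$ decreases continuously and strictly from $1/2$ to $0$ as $A$ grows. Since $A$ has a positive density, $W$ is continuous and strictly increasing, with range $(0,1/4)$.

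Thus $p_S^\dagger\le\alpha$ is equivalent to $\underline p\le\alpha'$. This event depends only on $(z_o,z_r)$ and has probability $\alpha^2$, which gives Corollary 1(a). Part (b) follows from Theorem 1 and $\underline p\le p_S^*(C)$. Part (c) follows from $W(t)\le(1+I^*)t^2$. ∎

## D. Bounds on the ingredients of $v$

Write $v=N/D$, where $N=\mathsf E(X-m)_+$ and $D$ is the denominator in (4). Put $w=w_1+w_2$ and $\delta=1/(2m)-1$, and define $h>0$ by $\mathsf E\{V/(1+V)\}=h/(1+h)$.

**Lemma.**

*(i) $\{1+w/(2\lambda)\}^{-1}\le2m<1$. If $s\le1$, then $\delta\ge wh$.*

*(ii) $2v_0m\le N\le v_0/(1+2v_0\delta)$.*

*(iii) $h\le\bar V$ and $D=(1+s\bar V)(1+sh)/(1+h)$. In particular $(1+sh)^2/(1+h)\le D\le(1+s\bar V)^2$.*

*Proof of (i).* Let $f$ be the density of $X$. Integrating $\{xf(x)\}'$ over $(0,\infty)$ gives
$$2m=1-\mathsf E\frac{w_1V}{1+w_1V}-\mathsf E\frac{w_2V}{1+w_2V}.$$
So $1-wm/\lambda\le2m<1$, which is the first claim.

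If $s\le1$, then $w_1,w_2\le1$. With $U=V/(1+V)$, the ratio $w_iV/(1+w_iV)$ equals $w_iU/\{1-(1-w_i)U\}$, which is convex in $U$. By Jensen's inequality its mean is at least $w_ih/(1+w_ih)\ge w_ih/(1+wh)$. Hence $2m\le1/(1+wh)$.

*Proof of (ii).* Let $\Gamma_u$ denote a $\mathrm{Ga}(u,1)$ variable with density $f_u$. Direct integration gives
$$n(u):=\mathsf E(\Gamma_u-u)_+=\frac{u^ue^{-u}}{\Gamma(u)},\qquad n(1/2)=v_0 .$$

Since $(1+tx)^{-1/2}=\mathsf E\exp(-tx\Gamma_{1/2})$, the density $f$ is a mixture of gamma densities with shape $1/2$ and rates at least 1. Thus $X$ is distributed as $R\,\Gamma_{1/2}$, where $R\in(0,1]$ is independent of $\Gamma_{1/2}$ and $\mathsf ER=2m$. Jensen's inequality in $R$ gives
$$N\ge\mathsf E(2m\Gamma_{1/2}-m)_+=2mv_0 .$$

For the upper bound we use the cut criterion of Karlin and Novikoff (1963). Up to a constant,
$$\log\frac{f(x)}{f_m(x)}=(\tfrac12-m)\log x-\tfrac12\sum_{i=1}^2\log(1+w_ix/\lambda),$$
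which is strictly concave in $\log x$. So $f>f_m$ exactly on an interval $(x_1,x_2)$. The two densities have the same mean and therefore cannot cross only once, so $0<x_1<x_2<\infty$.

Let $l$ be the affine function that agrees with $(x-m)_+$ at $x_1$ and $x_2$. By convexity, $\{(x-m)_+-l(x)\}\{f(x)-f_m(x)\}\le0$ for all $x$. Integration yields $N\le n(m)$.

Finally,
$$\frac1{n(u)}=\int_0^\infty(te^{1-t})^u\,\frac{dt}t,\qquad\frac1u=\int_0^1(te^{1-t})^u\Big(\frac1t-1\Big)dt .$$
The difference is $\int_0^\infty(te^{1-t})^u\min\{1,1/t\}\,dt$, which decreases in $u$ because $te^{1-t}\le1$. Since $m<1/2$,
$$\frac1N\ge\frac1{n(m)}\ge\frac1{v_0}+\frac1m-2=\frac{1+2v_0\delta}{v_0}.$$

*Proof of (iii).* Jensen's inequality for the concave function $V/(1+V)$ gives $h\le\bar V$. Moreover $\mathsf E\{(1+sV)/(1+V)\}=1-(1-s)h/(1+h)=(1+sh)/(1+h)$. ∎

## E. The closed-form bounds

Here $\lambda=\lambda_\kappa\ge z_\alpha^2$. Note that $d\kappa/\kappa=-ds/(1+s)$ and $w=(1+6s+s^2)/\{2(1+s)\}$.

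### E.1. Proof of Theorem 2(a)

Put $\rho(\kappa)=(1-2s)_+/w$. By parts (iii) and (i) of the Lemma,
$$\frac1D\le\frac{1+h}{1+2sh}\le1+(1-2s)_+h\le1+\rho\delta .$$
With part (ii) this gives
$$\frac v{v_0}-1\le\frac{1+\rho\delta}{1+2v_0\delta}-1=(\rho-2v_0)\Psi(\kappa),\qquad\Psi=\frac\delta{1+2v_0\delta}>0 .$$

By (13) and (M), $m$ increases with $\kappa$, so $\Psi$ decreases. The function $\rho$ is zero for $\kappa\le2/3$ and then increases continuously to $\rho(1)=2$. Let $\kappa^*$ solve $\rho(\kappa^*)=2v_0$. On both sides of $\kappa^*$ we have $(\rho-2v_0)\Psi(\kappa)\le(\rho-2v_0)\Psi(\kappa^*)$. Therefore
$$I(\alpha)-I^*\le v_0\Psi(\kappa^*)\,J(\kappa_b),\qquad J(k)=\int_{\kappa_a}^k(\rho-2v_0)\,\frac{d\kappa}\kappa .$$
The function $J$ does not involve $\alpha$, and it remains to show $J(\kappa_b)\le0$.

If $b\le15$, then $\rho\le\rho(\kappa_{15})<0.466<2v_0$ on the whole range, so $J(\kappa_b)\le0$.

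If $a\le3/2$, then $\kappa_a<2/3$. The function $J$ starts at zero, decreases and then increases, so it suffices to check $J(1)\le0$. We have
$$\int_{\kappa_a}^1\rho\,\frac{d\kappa}\kappa=\int_0^{1/2}\frac{2-4s}{1+6s+s^2}\,ds\le\int_0^{1/2}\frac{2-4s}{1+6s}\,ds=\frac49\log4-\frac13<0.283,$$
whereas
$$2v_0\log(1/\kappa_a)\ge2v_0\log(1+\sqrt{2/3})>0.288 .$$
So $J(1)<0$. Finally, (6) follows from (5). ∎

### E.2. Proof of Theorem 2(b) and (c)

The Lemma gives $v\le v_0(1+h)\le v_0\{1+1/(2\lambda)\}$. It also gives
$$v\ge\frac{2mv_0}D\ge\frac{v_0}{\{1+w/(2\lambda)\}D},\qquad D\le\Big(1+\frac s{2\lambda}\Big)^2. \tag{15}$$
Both $w$ and $s$ are at most $1/\kappa$. Hence $v\ge v_0\{1+1/(2\kappa\lambda)\}^{-3}\ge v_0\{1-3/(2\kappa\lambda)\}$. Integrating the two bounds on $v$ against $d\kappa/\kappa$ proves (b).

For (c), let $s\le1/9$ and $\lambda\to\infty$. Part (i) gives $\bar V=1/(2\lambda)+O(\lambda^{-2})$, and the mixture representation gives $\mathsf EV^2\le3/(4\lambda^2)$. So $D=1+(2s-1)/(2\lambda)+O(\lambda^{-2})$, uniformly in $s$. By (15),
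$$\frac v{v_0}\ge1+\frac{1-2s-w}{2\lambda}+O(\lambda^{-2}).$$
Since $1-2s-w\ge1/45$ for $s\le1/9$, we have $v>v_0$ on the whole range once $\alpha$ is small enough. ∎

### E.3. Proof of Theorem 3

The lower bound is trivial if $z_\alpha^2\le3/2$. Otherwise it follows from Theorem 2(b), applied to the subrange $3/(2z_\alpha^2)\le\kappa\le1$.

For the upper bound, the range $s\le1$ contributes at most $v_0\log2$ by Theorem 2(a). For $s\ge1$, part (iii) of the Lemma gives $D\ge1+sm/\lambda$. Since $N\le v_0$ and $N\le m$,
$$\frac1v\ge\frac1N+\frac{sm}{\lambda N}\ge\frac1{v_0}+\frac s{z_\alpha^2}.$$
This range therefore contributes at most
$$v_0\int_1^\infty\frac{\Lambda\,ds}{(1+s)(\Lambda+s)}=v_0\,\frac\Lambda{\Lambda-1}\log\frac{1+\Lambda}2 .$$
The asymptotic statement follows from $z_\alpha^2\sim2\log(1/\alpha)$. ∎

### E.4. The lower bound at $\alpha=0.025$

For $s\le1$, the Lemma and (13) give
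$$\frac v\kappa\ge\frac{2v_0m}{\kappa(1+s\bar V)}=2v_0\,\frac{d\lambda_\kappa}{d\kappa}.$$
So for $[a,b]=[1,\infty]$ we have $I\ge2v_0(\lambda_1-\lambda_{1/2})$, where the subscripts are values of $\kappa$.

By (10), $2T_{1/2}$ has the $\chi^2(1)$ distribution found by Held (2020b). Thus $\lambda_{1/2}=z_{0.00125}^2/2<4.5704$. Again by (10), and because $(1+\eta)\sqrt{1+\eta/2}\le e^{5\eta/4}$,
$$S(\lambda,1)=\frac2\pi\int_0^\infty\frac{e^{-\lambda(1+\eta)}\,d\eta}{(1+\eta)\sqrt{\eta(2+\eta)}}\ge e^{-\lambda}\sqrt{\frac2{\pi(\lambda+5/4)}}.$$
At $\lambda=4.86$ the right side exceeds $0.002501>4\alpha^2$. Hence $\lambda_1>4.86$ and $I>0.14$. ∎

## F. Project power

All success regions are symmetric in $(z_o,z_r)$ and lie in the positive quadrant. We describe them in the coordinates $(A,Q)$, where $0<Q\le A^2$. By (9), $T_\kappa\ge\lambda$ holds if and only if
$$A\ge\lambda\quad\text{and}\quad Q\ge\ell_{\kappa,\lambda}(A):=\lambda^2+2(1-\kappa)\lambda(A-\lambda).$$
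We will use the factorisation
$$A^2-\ell_{\kappa,\lambda}(A)=(A-\lambda)\{A-(1-2\kappa)\lambda\}. \tag{16}$$

*The two regions.* The success region of $p_S^*(c)$ is $\mathcal R=\{A\ge\lambda,\ Q\ge\ell(A)\}$, with $\lambda=\lambda_{\kappa_c}(\alpha)$ and $\ell=\ell_{\kappa_c,\lambda}$.

For $p_S^\dagger$, write $\lambda'_\kappa=\lambda_\kappa(\alpha')$ and put
$$\lambda^\dagger=\lambda'_{\kappa_a},\qquad\ell^\dagger=\min_{\kappa_a\le\kappa\le\kappa_b}\ell_{\kappa,\lambda'_\kappa}.$$
Suppose $\lambda^\dagger\le A<\lambda'_\kappa$, so that $\kappa>0$. The critical value of $z_S^2$ decreases in $c$, so
$$(1-2\kappa)\lambda'_\kappa<(1-\kappa)\lambda'_\kappa\le z_{\alpha'}^2\le\lambda^\dagger\le A .$$
By (16), $\ell_{\kappa,\lambda'_\kappa}(A)>A^2\ge Q$. Hence the condition $A\ge\lambda'_\kappa$ may be replaced by $A\ge\lambda^\dagger$, and the success region of $p_S^\dagger$ is
$$\mathcal R^\dagger=\{A\ge\lambda^\dagger,\ Q\ge\ell^\dagger(A)\}.$$
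The function $\ell^\dagger$ is concave and non-decreasing, and the same argument gives $\ell^\dagger(\lambda^\dagger)=(\lambda^\dagger)^2$.

*A single crossing.* We have $\alpha'\le\alpha$, with strict inequality if $a<b$. Since $c<a$ or $a<b$, it follows that $\lambda^\dagger>\lambda$. By (16), $\ell(A)<A^2$ for $A>\lambda$. So the concave function $\ell^\dagger-\ell$ is positive at $\lambda^\dagger$, and $\mathcal R\setminus\mathcal R^\dagger$ has positive null probability.

Both regions have null probability $\alpha^2$, so $\mathcal R^\dagger\setminus\mathcal R$ has the same positive probability. Thus $\ell^\dagger-\ell$ is negative somewhere on $(\lambda^\dagger,\infty)$. By concavity it has a unique zero $A^*>\lambda^\dagger$, and is positive before and negative after it. Put $Q^*=\ell(A^*)=\ell^\dagger(A^*)$.

*Comparing the two differences.* On $[\lambda,\infty)$ we have $\ell\ge\lambda^2$, so $A-\sqrt{\ell(A)}$ has derivative $1-(1-\kappa_c)\lambda/\sqrt{\ell(A)}\ge0$.

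On $\mathcal R^\dagger\setminus\mathcal R$ we have $\ell^\dagger(A)\le Q<\ell(A)$. Hence $A>A^*$ and $Q\ge Q^*$, and
$$A+\sqrt Q>A^*+\sqrt{Q^*},\qquad A-\sqrt Q>A-\sqrt{\ell(A)}\ge A^*-\sqrt{Q^*}.$$

On $\mathcal R\setminus\mathcal R^\dagger$ there are two cases. If $A<\lambda^\dagger$, then $Q<(\lambda^\dagger)^2\le Q^*$. Otherwise $\ell(A)\le Q<\ell^\dagger(A)$. In both cases $A<A^*$ and $Q<Q^*$, so
$$A+\sqrt Q<A^*+\sqrt{Q^*},\qquad A-\sqrt Q\le A-\sqrt{\ell(A)}\le A^*-\sqrt{Q^*}.$$

*Conclusion.* We argue as in the Neyman–Pearson lemma. For symmetric regions, the likelihood ratio may be averaged over the exchange of $z_o$ and $z_r$. The average is a positive constant times
$$\exp\{\tfrac12(\mu_o+\mu_r)(z_o+z_r)\}\,\cosh\{\tfrac12(\mu_o-\mu_r)(z_o-z_r)\}.$$
Now $(z_o\pm z_r)^2=2(A\pm\sqrt Q)$. Under the assumptions on $(\mu_o,\mu_r)$, this average is non-decreasing in both $A+\sqrt Q$ and $A-\sqrt Q$, and strictly increasing in at least one.

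It therefore exceeds its value at $(A^*,Q^*)$ on $\mathcal R^\dagger\setminus\mathcal R$, and does not exceed that value on $\mathcal R\setminus\mathcal R^\dagger$. The two sets have the same positive null probability. So $\mathcal R^\dagger$ has strictly larger power, which proves Theorem 4. ∎

## G. Design of replication studies

Fix $u>1$ and put $1+\epsilon=(u+1/u)/2$. Since $\alpha^2\sim e^{-z_\alpha^2}/(2\pi z_\alpha^2)$,
$$\Pr\{A>(1+\epsilon)z_\alpha^2\}=e^{-(1+\epsilon)z_\alpha^2}=o(\alpha^2).$$

Consider a success with $A\le(1+\epsilon)z_\alpha^2$, and let $t=t_C(z_o)\le z_r$. The point $(z_o,t)$ lies in the success region, and $T_\kappa\le T_1$. Hence $z_ot\ge\lambda_{\kappa_C}\ge z_\alpha^2$, and
$$z_o^2+t^2\le2A\le2(1+\epsilon)z_ot .$$
It follows that $1/u\le t/z_o\le u$ and $z_o^2\ge z_\alpha^2/u$.

By (8), $\sqrt C=t/z_o+z_\beta/z_o$. So $C\in[u^{-4},u^4]$ once $\alpha$ is below a bound that depends only on $u$ and $\beta$. For this range $I^*=2v_0\log u$. By Theorems 1 and 2(a), such successes have probability at most $\alpha^2(1+2v_0\log u)$. Letting $\alpha\to0$ and then $u\downarrow1$ proves Proposition 2. ∎
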